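# Constant-Depth Rational-Weight GNNs and the Price of Multiple Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojelis and Lutz recently showed, assuming Schanuel's conjecture, that a single $L$-layer graph neural network (GNN) with rational weights and internal dimension 1 matches $L$ rounds of the Weisfeiler–Leman test on all graphs. We ask whether this remains true when a vertex has several neighborhoods, as in relational, bidirectional and higher-order GNNs. We prove that it fails for every activation function, and we determine the exact cost. With $R$ relations, dimension $d$ and weights from a real number field of degree $g$, the least number of layers that captures $L$ rounds on the graph level is
$$L\left(1+\left\lceil \frac{R-gd}{gd^2}\right\rceil\right).$$
Thus rational weights permit one layer per round if and only if $d\ge R$. In dimension 1 they need $R$ layers per round, where suitable algebraic weights need only one. The lower bound is unconditional. It is attained by an analytic activation function and, under Schanuel's conjecture, by logistic sigmoid and hyperbolic tangent. We also show that the dimension a rational-weight $k$-GNN needs to follow $k$-WL round by round lies between $k-\sqrt{2k}$ and $k$.

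## 1 Introduction

A message-passing GNN can separate only those vertices and graphs that the 1-dimensional Weisfeiler–Leman (1-WL) test separates (Xu et al., 2019; Morris et al., 2019). A series of results has shown that very small networks reach this limit.

The first constructions depended on the size of the input graphs. Amir et al. (2023) and Bravo et al. (2024) removed this dependence. With a non-polynomial analytic activation function and generic real weights, one number per vertex and one layer per round are enough. Kojelis and Lutz (2026) then replaced the generic weights by small integers, assuming Schanuel's conjecture. On ordinary graphs, therefore, rational weights cost neither depth nor dimension.

Many architectures aggregate over several neighborhoods, with one weight matrix for each. Relational GNNs have a neighborhood for every edge type (Schlichtkrull et al., 2018), directed GNNs treat predecessors and successors separately (Rossi et al., 2023), and $k$-GNNs have a neighborhood for every position of a $k$-tuple (see Grohe, 2021). Kojelis and Lutz close by conjecturing that their methods extend to $k$-GNNs and to global readout. This leads to the question studied here: *Are rational weights still as efficient as real ones when there is more than one neighborhood?*

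They are not. We determine the least depth exactly, on the vertex level and on the graph level, as a function of the number $R$ of relations, the dimension $d$, and the degree $g$ of the field containing the weights. One layer per round is possible precisely when $gd\ge R$. For rational weights, lowering the dimension from $R$ to $R-1$ doubles the depth on the graph level. If all layers share their weights and $d^2<R$, no depth captures even one round. In particular, the theorem of Kojelis and Lutz becomes false, for every activation function, when both the test and the network also aggregate over predecessors.

We then confirm their conjecture for $k$-GNNs and for global readout, and show that dimension 1 cannot be retained in either case. Global readout needs dimension exactly 2. For $k$-GNNs, dimension $k$ suffices and more than $k-\sqrt{2k}$ is necessary, already on unlabeled bipartite graphs.

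The obstruction is easy to see in a single layer. If a vertex has $m_r$ neighbors with scalar embedding $x$ in relation $r$, it receives $(a_1m_1+\dots+a_Rm_R)x$. For rational $a_r$ and $R\ge2$, this does not determine the $m_r$, whatever the number $x$ is. Further layers and coordinates can recover the lost counts, and the difficulty is to show that this delay is incurred again in every round. We build graphs in which each level stays invisible to the next until a *single* coordinate has had time to learn all $R$ counts.

**Related Work.** Barceló et al. (2022) characterize relational GNNs by the relational 1-WL test, with weights that may depend on the graph. Known lower bounds on the size of GNNs restrict the activation function (Aamand et al., 2022; Khalife and Basu, 2026), bound the number of bits in a state (Loukas, 2020), or use a continuum of input features (Amir et al., 2023). Ours allow arbitrary activation functions and exact real embeddings, and hold on unlabeled graphs.

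Our upper bound uses linear independence over $\mathbb Q$, as do Bravo et al. and Khalife and Basu. It takes the initialization and the weights 1 and 2 from Kojelis and Lutz. Our lower bounds use the classical fact that alternating sums over a parallelepiped annihilate sums of ridge functions (see Pinkus, 2015), and a parity gadget in the spirit of Cai et al. (1992). A proof of Schanuel's conjecture was announced by OpenAI in December 2026 (see Lawton, 2026, Remark 1). We do not rely on it, and state the hypothesis wherever it is needed.

## 2 Preliminaries

**Abstract Algebra.** We write $[n]=\{1,\dots,n\}$. Throughout, $K\subseteq\mathbb R$ is a field of finite degree $g$ over $\mathbb Q$, with a basis $\omega_1=1,\omega_2,\dots,\omega_g$ of positive numbers. The main case is $K=\mathbb Q$, where $g=1$. Expanding coefficients in this basis turns one linear equation over $K$ into $g$ equations over $\mathbb Q$, which gives the following.

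**Lemma 1.** *The rational solutions of $t$ homogeneous linear equations over $K$ in $n$ unknowns form a space of dimension at least $n-gt$. In particular, there is a non-zero integer solution if $gt<n$.*

For an integer vector $m$, we write $X^m$ for the Laurent monomial $\prod_jX_j^{m[j]}$. Recall that a product of non-zero Laurent polynomials is non-zero.

**Conjecture 2** (Schanuel). *If $y_1,\dots,y_n\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathbb Q(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n$ over $\mathbb Q$.*

Following Kojelis and Lutz, a function $\sigma(x)=P(e^x)/Q(e^x)$ with $P,Q\in\mathbb Q[y]$ is *Schanuel-ready* if $Q$ has no positive root and $P/Q$ is positive and strictly increasing on $(1,\infty)$. Examples are exp, logistic sigmoid, tanh, sinh and cosh.

**Graphs.** An *$R$-graph* consists of a finite vertex set $V$, neighborhoods $N_1(v),\dots,N_R(v)\subseteq V$ for each vertex $v$, and features $\lambda(v)\in\mathbb Q_{\ge0}^N$ of a fixed dimension $N$. It is *unlabeled* if all features are zero.

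Given an involution $r\mapsto r^*$ of $[R]$, an $R$-graph is *$*$-symmetric* if $u\in N_r(v)$ is equivalent to $v\in N_{r^*}(u)$. The identity involution gives undirected graphs with $R$ edge types. The swap on two relations gives directed graphs with successor and predecessor neighborhoods.

**GNNs and 1-WL.** A *$T$-layer GNN over $K$* computes embeddings $\lambda^{(i)}(v)\in\mathbb R^{d_i}$. The embedding $\lambda^{(0)}(v)$ is obtained from $\lambda(v)$ by a feedforward network, and
$$\lambda^{(i)}(v)=\sigma\Big(C_i\lambda^{(i-1)}(v)+\sum_{r=1}^R A_{i,r}\sum_{u\in N_r(v)}\lambda^{(i-1)}(u)+b_i\Big)\qquad(1\le i\le T).$$
All weights lie in $K$, and the activation function $\sigma:\mathbb R\to\mathbb R$ acts component-wise. The *internal dimension* is $\max(d_0,\dots,d_T)$ and the graph-level readout is $\lambda_G=\sum_v\lambda^{(T)}(v)$. For $R=1$ and $K=\mathbb Q$, this is the model of Kojelis and Lutz. In general, it is the relational GCN with sum aggregation of Barceló et al., with biases.

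The 1-WL test starts from $\mu^{(0)}(v)=\lambda(v)$. The color $\mu^{(i)}(v)$ consists of $\mu^{(i-1)}(v)$ and, for each $r$, the multiset of colors $\mu^{(i-1)}$ on $N_r(v)$. By induction, $\mu^{(i)}(v)$ determines $\lambda^{(i)}(v)$. We write $\mu_G^{(L)}$ for the multiset of all colors $\mu^{(L)}(v)$ in $G$.

A GNN *captures $L$ rounds on the vertex level* if $\lambda^{(T)}(v)=\lambda^{(T)}(v')$ implies $\mu^{(L)}(v)=\mu^{(L)}(v')$ for vertices of arbitrary $R$-graphs. It does so *on the graph level* if $\lambda_G=\lambda_{G'}$ implies $\mu^{(L)}_G=\mu^{(L)}_{G'}$. If it does both and $T=L$, the implications are equivalences, and we say that it *matches* $L$ rounds.

## 3 Matching the Optimal Depth

Our main result involves the two numbers
$$\tau=1+\left\lceil\frac{R-gd}{gd^2}\right\rceil,\qquad \tau'=\left\lceil\frac{R}{gd^2}\right\rceil .$$
Thus $\tau$ is the least $t\ge1$ with $(t-1)gd^2+gd\ge R$, and $\tau'$ is the least $t$ with $tgd^2\ge R$. Note that $\tau'\le\tau$.

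**Theorem 3.** *Let $R,d,L\ge1$.*

1. *A GNN over $K$ of internal dimension at most $d$ needs at least $L\tau$ layers to capture $L$ rounds on the graph level, and at least $(L-1)\tau+\tau'$ layers on the vertex level. This holds for every activation function and, for every involution $*$, already on connected unlabeled $*$-symmetric graphs.*
2. *Both bounds are attained with a suitable analytic activation function. If Schanuel's conjecture is true, they are attained with every Schanuel-ready activation function.*

In particular, $L$ rounds can be matched if and only if $gd\ge R$. Dimension 1 therefore suffices with weights from $\mathbb Q(2^{1/R})$, while rational weights require dimension $R$.

This section proves Point 2. We first isolate what is needed from the activation function. Call $\sigma$ *free* if it is positive on $(0,\infty)$ and has the following property: whenever $z_1,\dots,z_n$ are distinct positive reals and each $z_j$ lies in the $K$-span of $1,\sigma(z_1),\dots,\sigma(z_{j-1})$, the numbers $1,\sigma(z_1),\dots,\sigma(z_n)$ are linearly independent over $K$.

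**Lemma 4.** *There is a free analytic function. If Schanuel's conjecture is true, every Schanuel-ready function is free.*

*Proof.* Since $K$ is countable, we can choose, one element at a time, a countable dense set $B\subseteq(0,\infty)$ whose elements together with $1$ are linearly independent over $K$. Let $W$ be the $K$-span of $B\cup\{1\}$. For any two countable dense subsets of $\mathbb R$, there is a strictly increasing analytic function on $\mathbb R$ that maps the first onto the second (Barth and Schneider, 1970). Let $f$ map $W$ onto $\log B$ in this way, and set $\sigma=e^f$. By induction, all $z_j$ lie in $W$. The $\sigma(z_j)$ are thus distinct elements of $B$, so $\sigma$ is free.

Now let $\sigma$ be Schanuel-ready. Choose a $\mathbb Z$-basis $y_1,\dots,y_t$ of the additive group generated by $z_1,\dots,z_n$. Each $e^{z_j}$ is a Laurent monomial in $e^{y_1},\dots,e^{y_t}$. Hence the field $K(e^{y_1},\dots,e^{y_t})$ contains every $\sigma(z_j)$, therefore every $z_j$, and therefore every $y_i$. By Conjecture 2, the numbers $e^{y_i}$ are algebraically independent over $\mathbb Q$, and so also over $K$.

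Suppose that $c_0+\sum_jc_j\sigma(z_j)=0$ with coefficients in $K$. The left-hand side is a rational function of the $e^{y_i}$, and this function must vanish identically. Evaluating it at the numbers $e^{sy_i}$ gives
$$c_0+\sum_jc_j\sigma(sz_j)=0\qquad\text{for all }s\in\mathbb R.$$
We finish as in Bravo et al. Since $\sigma$ is analytic and not a polynomial, its $\nu$-th derivative at $0$ is non-zero for infinitely many $\nu\ge1$. For these $\nu$, differentiating at $s=0$ gives $\sum_jc_jz_j^\nu=0$. The largest $z_j$ with $c_j\ne0$ would dominate this sum for large $\nu$. Hence $c_1=\dots=c_n=0$, and then $c_0=0$. ∎

We now describe the network. Let $\sigma$ be free and let all dimensions equal $d$. For $p\in[d]$, initialize
$$\lambda^{(0)}(v)[p]=\sigma\Big(p+\sum_{j=1}^N2^j\sigma(\lambda(v)[j]+1)\Big).$$
In every layer, $C_i$ is the all-ones matrix and $b_i[p]=p$. A *slot in row $p$* is a triple $(p,q,a)$ with $q\in[d]$ and $a\in[g]$. Layer $i$ assigns a relation $r_i(p,q,a)\in[R]$ to each of its $gd^2$ slots, and we set
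$$A_{i,r}[p,q]=2\sum_{a\,:\,r_i(p,q,a)=r}\omega_a .$$
For $K=\mathbb Q$, all weights are non-negative integers.

**Lemma 5.** *Suppose that $\lambda^{(i)}(v)[p]=\lambda^{(i)}(v')[p]$. If $i=0$, then $\lambda(v)=\lambda(v')$. If $i\ge1$, then $\lambda^{(i-1)}(v)=\lambda^{(i-1)}(v')$, and for all $q,a$ and $r=r_i(p,q,a)$, the values $\lambda^{(i-1)}(\cdot)[q]$ form the same multiset on $N_r(v)$ as on $N_r(v')$.*

*Proof.* List the distinct arguments of $\sigma$ that occur in the computations on the two graphs, in order of first appearance. They satisfy the hypothesis in the definition of freeness. So $\sigma$ is injective on them, and each has a unique expansion over $K$ in terms of $1$ and their values under $\sigma$. In the argument of an embedding coordinate $q$, the coefficient of $1$ is $q$. Different coordinates therefore never take the same value.

For $i=0$, the coefficient of $\sigma(x+1)$ is the sum of $2^j$ over the positions $j$ with $\lambda(v)[j]=x$. These coefficients determine $\lambda(v)$.

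For $i\ge1$, let $y$ be a value of coordinate $q$ in layer $i-1$. Its coefficient in the argument of $\lambda^{(i)}(v)[p]$ is $\epsilon+2\sum_an_a\omega_a$. Here $\epsilon\in\{0,1\}$ indicates whether $\lambda^{(i-1)}(v)[q]=y$, and $n_a$ counts the vertices $u\in N_{r_i(p,q,a)}(v)$ with $\lambda^{(i-1)}(u)[q]=y$. This coefficient determines $\epsilon+2n_1,n_2,\dots,n_g$, and hence $\epsilon$ and all $n_a$. ∎

*Proof of Theorem 3, Point 2.* Group the layers into phases of length $\tau$. By the definition of $\tau$, we can assign relations so that, for every $p$, each relation occurs either in one of the first $\tau-1$ layers of the phase or in row $p$ of its last layer.

We claim that every single coordinate of $\lambda^{(i)}(v)$ determines $\mu^{(\ell)}(v)$ whenever $i\ge\ell\tau$. By Lemma 5, one coordinate determines all earlier embeddings of $v$, so it suffices to treat $i=\ell\tau$. The case $\ell=0$ is part of that lemma. For $\ell\ge1$, let $\lambda^{(\ell\tau)}(v)[p]=\lambda^{(\ell\tau)}(v')[p]$. Then Lemma 5 applies to row $p$ of layer $\ell\tau$ and to all rows of all earlier layers. Thus, for each $r$, some coordinate of some $\lambda^{(j)}$ with $j\ge(\ell-1)\tau$ has the same multiset of values on $N_r(v)$ as on $N_r(v')$. By induction, the same is true of $\mu^{(\ell-1)}$. Since also $\mu^{(\ell-1)}(v)=\mu^{(\ell-1)}(v')$, the claim follows.

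After $L$ phases, the distinct values of the first coordinate are linearly independent. Their sum over a graph $G$ thus determines their multiset, and with it $\mu_G^{(L)}$.

For the vertex level, replace the last phase by $\tau'$ layers whose slots together contain every relation. If the final embeddings of $v$ and $v'$ agree in all coordinates, Lemma 5 applies to all these slots, and we conclude as before. ∎

## 4 The Cost of Rational Weights

This section proves Point 1 of Theorem 3. Fix an involution $*$ and a GNN over $K$ of internal dimension at most $d$. The following statement covers all intermediate embeddings, so we may append layers and assume that there are at least $L\tau$ of them.

**Proposition 6.** *There are connected unlabeled $*$-symmetric graphs $G^+,G^-$ and vertices $v,v'$ of $G^+$ such that $\mu^{(L)}_{G^+}\ne\mu^{(L)}_{G^-}$ and $\mu^{(L)}(v)\ne\mu^{(L)}(v')$, but*

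1. *$\lambda^{(i)}$ has the same sum over $G^+$ as over $G^-$ for all $i<L\tau$;*
2. *$\lambda^{(i)}(v)=\lambda^{(i)}(v')$ for all $i<(L-1)\tau+\tau'$.*

**Invisible directions.** For $m\in\mathbb Z^R$, write $A_i(m)=\sum_rm[r]A_{i,r}$. For each $\ell\in[L]$, put $t=(\ell-1)\tau$ and choose the following non-zero vectors in $\mathbb Z^R$:

- a vector $\hat\delta_\ell$ with $A_j(\hat\delta_\ell)=0$ for $t<j<t+\tau'$;
- for all $t<i<t+\tau$ and $p\in[d_i]$, a vector $\delta_{i,p}$ such that $A_j(\delta_{i,p})=0$ for $t<j<i$ and row $p$ of $A_i(\delta_{i,p})$ is zero.

They exist by Lemma 1 and the minimality of $\tau'$ and $\tau$. List them as $\beta_1,\dots,\beta_D$, writing each one *twice*, so that $D\ge2$. For $s\in S_\ell=\{\pm1\}^D$, set
$$m_\ell(s)=\sum_js_j\beta_j,\qquad \chi(s)=\prod_js_j .$$
Let $S_0$ have a single element, with $\chi=1$. For $\ell\ge1$ we have
$$\sum_sm_\ell(s)=0,\qquad \sum_s\chi(s)X^{m_\ell(s)}=\prod_j\big(X^{\beta_j}-X^{-\beta_j}\big)\ne0. \tag{1}$$

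Call a function $f$ on $S_\ell$ *balanced* if
$$\sum_s\chi(s)f(s)=0\quad\text{and}\quad\sum_s\chi(s)\,m_\ell(s)[r]\,f(s)=0\ \text{ for all }r.$$
Any $f$ that does not depend on two of the signs is balanced. Indeed, $\chi(s)f(s)$ and each $\chi(s)s_jf(s)$ are then odd in at least one of these two signs. In particular, constant functions are balanced.

**The graphs.** Let $h\ge2+\max_{\ell,s,r}|m_\ell(s)[r]|$ be an integer and let $n=2hR$. For $0\le\ell\le L$ and $s\in S_\ell$, take a copy of $\mathbb Z/n\mathbb Z$, called the *class* $(\ell,s)$.

Join every class $(\ell,s)$ to every class $(\ell-1,s')$ as follows. Divide an initial segment of $\{0,\dots,n-1\}$ into consecutive intervals $I_1,\dots,I_R$ of lengths
$$|I_r|=h+\chi(s')\,m_\ell(s)[r].$$
For $a$ in the upper class and $b$ in the lower class with $b-a\in I_r$, put $b\in N_r(a)$ and $a\in N_{r^*}(b)$.

The graph $G^{\pm}$ consists of all classes below level $L$ and those classes $(L,s)$ with $\chi(s)=\pm1$. It is $*$-symmetric. It is also connected, since $I_1$ always contains $0$ and $1$.

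**A recursion on classes.** We treat the GNN and 1-WL together, regarding colors as basis vectors of a formal real vector space. In both, the next state of a vertex is a function of its current state and the sums of states over its $R$ neighborhoods.

Suppose that every vertex of class $(\ell,s)$ has state $x_\ell(s)$ and that $x_L$ is balanced. The indicator of $\chi=\pm1$ is $(1\pm\chi)/2$. Hence, in either graph, a vertex of level $L-1$ receives from level $L$ exactly half of what all the classes $(L,s)$ together would contribute. The sum of states over the $r$-th neighborhood of a vertex in class $(\ell,s)$ is therefore
$$c_\ell+m_\ell(s)[r]\,\Delta_{\ell-1}+\chi(s)\,\Theta_{\ell+1,r^*}, \tag{2}$$
where $c_\ell$ does not depend on $s$ or on the graph, and
$$\Delta_\ell=\sum_{s\in S_\ell}\chi(s)x_\ell(s),\qquad \Theta_{\ell,r}=\kappa_\ell\sum_{s\in S_\ell}m_\ell(s)[r]\,x_\ell(s).$$
Here $\kappa_L=\frac12$, $\kappa_\ell=1$ for $\ell<L$, and terms that refer to levels $-1$ or $L+1$ are omitted. If $\ell\ge1$ and $x_\ell$ is constant, then $\Delta_\ell=0$ and $\Theta_{\ell,r}=0$.

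Starting from the common initial state, define $x^{(i)}_\ell(s)$ for all classes by using (2) as the neighborhood sums. If $x_L^{(j)}$ is balanced for all $j<i$, then by induction $x^{(i)}$ gives the actual states in both graphs. In that case, the sums of all states over $G^+$ and over $G^-$ differ by $n\Delta_L^{(i)}$.

**Claim 7.** *For 1-WL, $x_\ell^{(i)}$ is constant whenever $i<\ell$. Moreover, for $\ell\in[L]$, the color $x^{(\ell)}_\ell(s)$ determines $m_\ell(s)$, and $\Delta^{(\ell)}_\ell\ne0$.*

*Proof.* The first statement follows by induction on $i$. For $1\le i<\ell$, level $\ell$ and its adjacent levels are constant in round $i-1$, so (2) equals $c_\ell$.

For the second statement, we use induction on $\ell$, starting from $\Delta_0^{(0)}\ne0$. The color $x_\ell^{(\ell)}(s)$ records the sums (2) from round $\ell-1$, which are $c_\ell+m_\ell(s)[r]\Delta^{(\ell-1)}_{\ell-1}$. It thus determines $m_\ell(s)$. Consequently there is a linear map that sends each $x_\ell^{(\ell)}(s)$ to $X^{m_\ell(s)}$. By (1), the image of $\Delta_\ell^{(\ell)}$ is non-zero. ∎

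**Claim 8.** *For the GNN, let $\ell\in[L]$ and $i<\ell\tau$.*

1. *If $i\le(\ell-1)\tau$, then $x_\ell^{(i)}$ is constant.*
2. *Otherwise, $x_\ell^{(i)}(s)[p]$ depends on $s$ only through the matrices $A_j(m_\ell(s))$ with $(\ell-1)\tau<j<i$ and through row $p$ of $A_i(m_\ell(s))$.*
3. *In both cases, $x_\ell^{(i)}$ is balanced.*

*Proof.* We use induction on $i$, for all $\ell$ simultaneously. The case $i=0$ is clear. Let $1\le i<\ell\tau$. If level $\ell+1$ exists, it is constant after $i-1$ layers by Point 1. So the last term of (2) vanishes, and
$$x^{(i)}_\ell(s)=\sigma\Big(C_ix^{(i-1)}_\ell(s)+A_i(m_\ell(s))\,\Delta^{(i-1)}_{\ell-1}+c\Big)$$
with $c$ independent of $s$. If $i\le(\ell-1)\tau$, then $\Delta_{\ell-1}^{(i-1)}=0$ by Point 3 for level $\ell-1$, and Point 1 follows. Otherwise, the displayed formula and the induction hypothesis give Point 2. By the choice of $\delta_{i,p}$, coordinate $p$ then does not depend on the two signs attached to $\delta_{i,p}$. Each coordinate is thus balanced, which proves Point 3. ∎

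*Proof of Proposition 6.* By Claims 7 and 8, the recursion gives the actual colors up to round $L$ and the actual embeddings for $i<L\tau$. The two graphs have different multisets of colors since $\Delta_L^{(L)}\ne0$ for 1-WL. They have equal sums of embeddings since $\Delta_L^{(i)}=0$ for the GNN.

Let $s\in S_L$ be the all-ones vector, and obtain $s'$ by negating the two signs attached to $\hat\delta_L$. Both classes $(L,s)$ and $(L,s')$ belong to $G^+$. Pick $v$ from the first and $v'$ from the second. Since $m_L(s)-m_L(s')=4\hat\delta_L\ne0$, their colors differ by Claim 7. Their embeddings agree for $i<(L-1)\tau+\tau'$ by Claim 8 and the choice of $\hat\delta_L$. ∎

This completes the proof of Theorem 3. The lower bound uses only that the matrices $A_{i,r}$ have entries in $K$. The other weights may be real and the initialization may be arbitrary.

Stronger combination functions do not remove the obstruction. Suppose that $\lambda^{(i)}(v)$ is an arbitrary function of $\lambda^{(i-1)}(v)$ and the aggregated vector $\sum_rA_{i,r}\sum_{u\in N_r(v)}\lambda^{(i-1)}(u)\in\mathbb R^{d_i}$. The same proof, with phases of length $\tau'$ and only the vectors $\hat\delta_\ell$, gives the lower bound $L\tau'$ on both levels.

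We can also settle the case of common weights in all layers.

**Corollary 9.** *Suppose that all layers must use the same weights. If $gd^2\ge R$, the depths in Theorem 3 are still attained. If $gd^2<R$, no number of layers captures even one round on the vertex level.*

*Proof.* If $gd\ge R$, repeat a layer from Section 3 in which every row contains every relation. If $gd<R\le gd^2$, then $\tau=2$ and $\tau'=1$, and we repeat a layer whose slots together contain every relation.

If $gd^2<R$, Lemma 1 gives a non-zero $\delta\in\mathbb Z^R$ with $A_i(\delta)=0$ for all $i$. Build $G^+$ for $L=1$ from the list $\delta,\delta$. Its two upper classes have different colors after one round. All their neighbors lie in the single class of level 0, so they receive the same aggregated vector in every layer. ∎

## 5 Higher-Order GNNs and Global Readout

We turn to the two extensions proposed by Kojelis and Lutz. Global readout in every layer is the case $R=2$ with $N_2(v)=V$. By Theorem 3, integer weights and dimension 2 suffice to match the corresponding test. Dimension 1 with rational weights fails already for one round. On unlabeled graphs, $\lambda^{(1)}(v)$ depends only on $A_{1,1}\deg(v)+A_{1,2}|V|$, and by Lemma 1 this number does not determine the pair $(\deg(v),|V|)$.

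For an ordinary graph $G$, consider the relational graph on $V^k$ with the $k$ neighborhoods
$$N_j(\bar u)=\{\bar u[j\leftarrow x]\mid x\in V\},$$
where $\bar u[j\leftarrow x]$ is $\bar u$ with its $j$-th entry replaced by $x$. The feature of a tuple encodes its *atomic type*, that is, the equalities, adjacencies and features of its entries. The (oblivious) *$k$-WL test* and *$k$-GNNs* are 1-WL and GNNs on this structure. Bravo et al. obtain dimension 1 for higher-order networks with real weights. Our lower bound does not transfer directly, because the $k$ neighborhoods of a tuple are strongly correlated. Nevertheless, almost the same dimension is needed.

**Theorem 10.** *If $gd\ge k$, then for every $L$ and every free activation function, some $k$-GNN over $K$ of internal dimension $d$ matches $L$ rounds of $k$-WL. If $gd\le k-\sqrt{2k}$, then no $k$-GNN over $K$ of internal dimension $d$ matches two rounds, whatever its activation function. It fails on the graph level for a pair of unlabeled undirected bipartite graphs.*

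The first statement follows from the construction in Section 3 with $R=k$. For the second, fix a 2-layer $k$-GNN with $gd\le k-\sqrt{2k}$. This inequality forces $k\ge4$.

**Claim 11.** *For every $p\in[d_2]$, there is a non-zero symmetric integer $k\times k$ matrix $\varepsilon_p$ with zero diagonal such that $\sum_j\varepsilon_p[i,j]A_{2,j}[p,q]=0$ for all $i$ and $q$.*

*Proof.* By Lemma 1, the vectors $y\in\mathbb Q^k$ with $\sum_jy[j]A_{2,j}[p,q]=0$ for all $q$ form a space of dimension $t\ge k-gd\ge\sqrt{2k}$. The symmetric matrices with all rows in this space form a space of dimension $t(t+1)/2>k$. A zero diagonal imposes only $k$ conditions. ∎

**Gadgets.** Take pairwise non-adjacent *roots* $v_1,\dots,v_k$. A *gadget of type $\{i,j\}$*, where $i\ne j$, has *base* $B=\{v_l\mid l\ne i,j\}$. It adds two *tips* $w_0,w_1$ and *inner vertices* $z_{U,a}$ for all $U\subseteq B$ and $a\in\{0,1\}$. The vertex $z_{U,a}$ is adjacent exactly to the vertices of $U$ and to one tip. This tip is $w_a$ if the gadget is *off*, and $w_{|B\setminus U|\bmod2}$ if it is *on*. Counting subsets by parity shows the following.

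> $(\dagger)$ Let $U'\subseteq B'\subsetneq B$. In both states, each tip is adjacent to exactly $2^{|B\setminus B'|}$ inner vertices $z_{U,a}$ with $U\cap B'=U'$.

We attach gadgets to the roots in groups, called *switches*. A switch $t$ is described by a non-zero symmetric integer matrix $\delta_t$ with zero diagonal, and has $|\delta_t[i,j]|$ gadgets of type $\{i,j\}$. In position 1, the gadgets belonging to positive entries are on and the others are off. In position 0, the states are reversed. We use the following switches:

- for every $p\in[d_2]$ and every permutation $\pi$ of $[k]$, a switch $(p,\pi)$ with $\delta_{(p,\pi)}[\pi(i),\pi(j)]=\varepsilon_p[i,j]$;
- for every type, $k^2$ *spare* switches, each consisting of one gadget of this type.

Let there be $D$ switches. For positions $s\in\{0,1\}^D$, the matrix that counts the gadgets of each type that are on has the form
$$m(s)=m_0+\sum_ts_t\delta_t.$$
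By adding gadgets that are on for every $s$, we arrange that the entries for different types range over disjoint sets as $s$ varies.

Call the roots and tips *core* vertices. We add padding so that, with all gadgets off, every set of $j$ core vertices has the same number $c_j\ge1$ of common neighbors, for $1\le j\le k-1$. To do so, go through $j=k-1,\dots,1$, choose $c_j$ large enough, and add for each $j$-set the required number of new vertices having exactly that set as their neighborhood.

Let $H_s$ be the resulting graph with switch positions $s$. It is bipartite, with the core on one side. Let $G_0$ and $G_1$ be the disjoint unions of the graphs $H_s$ with $\sum_ts_t$ even and odd, respectively. We refer to the $H_s$ as *copies*. A tuple *avoids* a gadget if none of its entries is equal or adjacent to a tip of that gadget. This does not depend on the state of the gadget.

**Claim 12.** *Suppose that $\bar u$ avoids a gadget with base $B$. Changing the state of the gadget leaves $\mu^{(1)}(\bar u[j\leftarrow x])$ unchanged, unless $x$ is one of its tips and $B\subseteq\{u_l\mid l\ne j\}$.*

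*Proof.* The color of $\bar y=\bar u[j\leftarrow x]$ consists of its atomic type and, for each $i$, the multiset of atomic types of the tuples $\bar y[i\leftarrow x']$. Only edges between tips and inner vertices change, and $\bar u$ contains neither kind of vertex. So an atomic type can change only if $i\ne j$ and one of $x,x'$ is a tip while the other is an inner vertex.

If $x$ is an inner vertex, then in both states exactly one tip is adjacent to $x$, and neither tip is equal or adjacent to another entry. The multiset is thus unchanged. If $x$ is a tip and $B'=B\cap\{u_l\mid l\ne j\}$ is a proper subset of $B$, then the atomic type for $x'=z_{U,a}$ is determined by $U\cap B'$ and by whether $x'$ is adjacent to $x$. The multiset is unchanged by $(\dagger)$. ∎

A *root tuple* is a tuple that lists all $k$ roots of one copy, in some order.

**Claim 13.** *The tuples that are not root tuples have the same multiset of colors $\mu^{(2)}$ in $G_0$ as in $G_1$.*

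*Proof.* Let $\bar u$ be such a tuple. If it contains $k-1$ roots of one copy, it contains bases of $k-1$ types in that copy and no base in another. Otherwise it contains at most one base per copy, and at most $k/(k-2)\le2$ in total. In both cases, there is a type whose base is contained in $\bar u$ in no copy.

Every vertex is equal or adjacent to tips of at most $k-1$ gadgets. Among the $k^2$ spare switches of the type just found, there is therefore a switch $t$ whose gadget $\bar u$ avoids in every copy. We can choose $t$ depending only on the *pattern* of $\bar u$, which records the vertex of the common vertex set of the $H_s$ that underlies each entry, and which entries share a copy.

Let $\varphi_t$ map each vertex of $H_s$ to the same vertex of $H_{s'}$, where $s'$ differs from $s$ exactly in position $t$. It induces a bijection between the tuples of a given pattern in $G_0$ and in $G_1$. It is also an isomorphism onto $G_1$ from the graph obtained from $G_0$ by changing the gadget of $t$ in every copy. By Claim 12, none of these changes affects any color $\mu^{(1)}(\bar u[j\leftarrow x])$. Hence $\varphi_t$ preserves $\mu^{(2)}$ on this pattern. ∎

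*Proof of Theorem 10.* It remains to examine root tuples. Consider first a tuple of $k$ distinct core vertices from one copy. Its *$i$-th face* is the set of its entries other than the $i$-th. By inclusion–exclusion, its color $\mu^{(1)}$ determines, and is determined by, the numbers of common neighbors of the subsets of its faces. Here the empty set accounts for the number of vertices, which is the same in $G_0$ and $G_1$.

By $(\dagger)$, turning a gadget on changes the number of common neighbors of only two sets of core vertices: $B\cup\{w_0\}$ gains one and $B\cup\{w_1\}$ loses one. Let $\gamma$ be the color for which every face has $c_{k-1}$ common neighbors. Let $\gamma_i^\pm$ be the color for which the $i$-th face has $c_{k-1}\pm1$ and the other faces have $c_{k-1}$.

Let $\bar u=(v_{\pi(1)},\dots,v_{\pi(k)})$ be a root tuple of $H_s$. It has color $\gamma$ and avoids all gadgets. Start with all gadgets off and turn on the required ones. By Claim 12, the colors in $N_j(\bar u)$ are affected only by gadgets of $H_s$ of a type $\{\pi(i),\pi(j)\}$. Each of these replaces two occurrences of $\gamma$ by $\gamma_i^+$ and $\gamma_i^-$. Crucially, these two colors do not depend on $j$. The multiset of colors $\mu^{(1)}$ on $N_j(\bar u)$ is thus
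$$M_{\pi,j}+\sum_{i\ne j}m(s)[\pi(i),\pi(j)]\,\big(\gamma_i^++\gamma_i^--2\gamma\big), \tag{3}$$
where $M_{\pi,j}$ is the multiset with all gadgets off, and does not depend on $s$.

*The GNN does not distinguish $G_0$ from $G_1$.* As colors determine embeddings, we may set $\eta_i=\lambda^{(1)}(\gamma_i^+)+\lambda^{(1)}(\gamma_i^-)-2\lambda^{(1)}(\gamma)$. By (3) and Claim 11, changing $s$ in position $(p,\pi)$ changes the argument of $\sigma$ in $\lambda^{(2)}(\bar u)[p]$ by
$$\pm\sum_{i,q}\Big(\sum_j\varepsilon_p[i,j]A_{2,j}[p,q]\Big)\eta_i[q]=0 .$$
This change exchanges even and odd $s$. So, for every $\pi$ and $p$, the root tuples with order $\pi$ contribute equally to coordinate $p$ of the two readouts. Together with Claim 13, this gives $\lambda_{G_0}=\lambda_{G_1}$.

*Two rounds of $k$-WL distinguish them.* The color $\gamma_i^+$ does not occur in $M_{\pi,j}$. Indeed, the entries of a tuple of this color are distinct, and any two have a common neighbor. As one entry is a root, all are core vertices of one copy, and with all gadgets off such a tuple has color $\gamma$.

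By (3), $\mu^{(2)}(\bar u)$ therefore determines all numbers $m(s)[\pi(i),\pi(j)]$. Since different types have disjoint ranges, it determines $m(s)$. If the root tuples of $G_0$ and $G_1$ had the same multiset of colors, then $m(s)$ would have the same multiset of values for even as for odd $s$. But, with one variable for each type,
$$\sum_s(-1)^{s_1+\dots+s_D}X^{m(s)}=X^{m_0}\prod_t\big(1-X^{\delta_t}\big)\ne0 .$$
Together with Claim 13, this shows that $\mu^{(2)}_{G_0}\ne\mu^{(2)}_{G_1}$. ∎

## 6 Conclusions

Rational weights match the Weisfeiler–Leman test in dimension 1 only when there is a single relation. For $R$ relations, one layer per round is possible exactly when the dimension times the degree of the weight field is at least $R$, and Theorem 3 gives the optimal depth below this threshold. These results concern one network for graphs of all sizes, and the sizes of our counterexamples depend on its weights.

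For $k$-GNNs, we have determined the required dimension only up to an additive term of $\sqrt{2k}$, and the lower bound concerns two rounds. The exact dimension remains open, as does the full trade-off between depth and dimension for a larger number of rounds.
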